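# Online Learning Meets the Last Iterate: The Exact Mean-Square Price of Dropping the Model Average

Claude

*Autonomous unpublished manuscript*

## Abstract

The discounted-to-nonconvex conversion finds $(\lambda,\epsilon)$-stationary points at the optimal rate $T^{-2/7}$, but it certifies an exponential moving average (EMA) of the iterates. This paper determines what is lost when the guarantee must hold, in mean square, at the iterates where gradients are queried. The setting is dimension-free, with a $G$-Lipschitz objective, initial gap $\Delta$, gradient variance at most $\sigma^2$, and small $\epsilon$.

First, every randomized method that outputs a $(\lambda,\epsilon)$-stationary point must, on some instance, accumulate squared stationarity error $\Omega(\sigma^2\Delta\lambda^{1/2}G^{1/4}\epsilon^{-7/4})$ along its iterates. Second, a Follow-the-Regularized-Leader (FTRL) learner with two discount factors matches this bound up to a universal constant when $\sigma\ge G$, using the optimal number of queries.

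For fixed positive problem constants, two consequences follow. A method whose output attains $T^{-2/7}$ has iterates with root-mean-square error $\Omega(T^{-1/4})$. The best root-mean-square last-iterate rate valid at every horizon is exactly $T^{-4/15}$; it is attained by a scheme that restarts and re-queries earlier averages. The results also hold for the ordinary gradient norm on Lipschitz objectives with Lipschitz Hessians. The corresponding first-moment question remains open.

## 1 Introduction

The online-to-nonconvex conversion (Cutkosky et al., 2023) and its discounted form (Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024) turn online learners into optimizers. They explain momentum and a clipped form of Adam, and they give the optimal rate $T^{-2/7}$ for nonsmooth nonconvex problems. These guarantees involve two sequences: gradients are queried at the iterates, while stationarity is certified at their EMA.

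*Online Learning Meets Adam* (Anonymous) proposes to drop the second sequence. Its conversion for Last Iterate Convergence (LIC) removes the EMA and returns the current iterate. The resulting bound contains a fixed error, and that paper asks whether the learner or the assumptions on the objective are responsible. Behind this lies a question about every optimizer:

> Can the points at which an optimizer queries gradients be as stationary as the point it could output by averaging?

In mean square they cannot, and we determine the gap exactly. Our contributions are as follows.

- **A lower bound for all methods (Theorem 5.2).** Under bounded variance, finding a $(\lambda,\epsilon)$-stationary point forces the squared errors of the iterates to sum to $\Omega(\epsilon^{-7/4})$. This covers every online learner and every learning-rate schedule. The hard objectives are high-dimensional and infinitely differentiable.
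- **A matching learner (Theorem 4.2).** Two-discount FTRL adds a fast momentum to a clipped slow momentum. It attains this sum with the optimal $O(\epsilon^{-7/2})$ queries, without any smoothness assumption.
- **The exact last-iterate rate (Theorem 5.3).** The two bounds give the following optimal rates, for fixed positive problem constants.

| Where root-mean-square error is measured | Optimal rate |
|---|---|
| A separate output, such as an EMA | $T^{-2/7}$ |
| A random iterate, or the last iterate at every horizon | $T^{-4/15}$ |
| A random iterate, when the output must have expected error $O(T^{-2/7})$ | $T^{-1/4}$ |

The first exponent is known. The other two rows are, to our knowledge, new.

### 1.1 Related work

*Conversions.* The $T^{-2/7}$ rate and its optimality are due to Zhang & Cutkosky (2024), building on Cutkosky et al. (2023). Ahn et al. (2024) identify Adam with FTRL, and Ahn & Cutkosky (2024) obtain the optimal rate for clipped Adam with EMA. Xie et al. (2026) treat more flexible discount factors, and Liu (2026) analyzes the EMA of unclipped Adam. Tuning the clipped conversion to a radius of order $\epsilon$ gives $T^{-1/4}$ for the iterates, through Lemma 3.1 below. We know of no better published bound for them. Under a Lipschitz Hessian, the $\epsilon^{-7/2}$ methods of Fang et al. (2019) and Cutkosky & Mehta (2020) also certify points other than their queries.

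*Lower bounds.* Our gates and random embedding come from Carmon et al. (2020). Hiding gradients behind rare events comes from Arjevani et al. (2023). Quadratic chains were inserted between such gates by Li et al. (2021) for minimax problems. Zhou (2026) uses a chain of blocks to prove a deterministic $\Omega(\epsilon^{-7/4})$ query bound under a Lipschitz Hessian. These works count queries, whereas we bound the error incurred at them. Our proof is self-contained.

*Cumulative error and multiple momenta.* Our cost is related to the local regret of Hazan et al. (2017). Its conflict with output accuracy parallels the conflict between cumulative and simple regret in bandits (Bubeck et al., 2011). Adding momenta with different discounts is the idea of aggregated momentum (Lucas et al., 2019) and AdEMAMix (Pagliardini et al., 2025). Our learner uses that idea without a second-moment denominator.

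## 2 Preliminaries

Fix $G,\sigma,\Delta,\lambda>0$. Norms are Euclidean or operator norms. Unless stated otherwise, $c$, $C$, $\lesssim$ and $\gtrsim$ involve universal constants only.

**Assumption 2.1.** *The function $F:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla F\|\le G$, and $F(x_0)-\inf F\le\Delta$. A query at $x$ uses fresh randomness and returns only a vector $g$, with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.*

An *instance* is such a function and oracle, in any dimension.

**Definition 2.2** (Zhang & Cutkosky, 2024)**.** *The point $x$ is $(\lambda,\epsilon)$-stationary if $s(x)\le\epsilon$, where*
$$s(x):=\|\nabla F(x)\|^{[\lambda]}=\inf_{Y:\ \mathbb EY=x}\Big\{\|\mathbb E\nabla F(Y)\|+\lambda\mathbb E\|Y-x\|^2\Big\}.$$

**Definition 2.3** (Methods and trajectory cost)**.** *A method chooses query points $x_1,x_2,\dots$, called its iterates, from earlier replies and internal randomness. It may stop at an almost surely finite time $\tau$ and output any point $y$. Its trajectory cost, and its root-mean-square error over $T$ iterates, are*
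$$W=\mathbb E\sum_{t=1}^{\tau}s(x_t)^2,\qquad r_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\,s(x_t)^2\Big)^{1/2}.$$

Throughout, write
$$M^2=G^2+\sigma^2,\qquad L=\sqrt{\lambda G},\qquad \mathcal C=\Delta\lambda^{1/2}G^{1/4},$$
$$\epsilon_0=c_0\min\Big\{(\lambda\Delta^2)^{1/3},\ \frac{G^4}{\lambda\Delta^2}\Big\},$$
where $c_0\le1/16$ is a sufficiently small universal constant. The minimum is at most $G$, so $\epsilon_0\le c_0G$.

## 3 Background: the conversion and its certificates

### 3.1 Discounted-to-nonconvex conversion

A learner proposes an increment $z_t$. The conversion sets $x_t=x_{t-1}+\rho_tz_t$, with independent $\rho_t\sim\mathrm{Exp}(1)$, and gives the learner a stochastic gradient $g_t$ at $x_t$. Integration by parts against the exponential density gives
$$\mathbb E[F(x_t)-F(x_{t-1})]=\mathbb E\langle g_t,z_t\rangle \tag{1}$$
(Zhang & Cutkosky, 2024, Lemma 3.1). The standard conversion returns an EMA, and the LIC conversion returns $x_T$. With any learner, both are methods in the sense of Definition 2.3.

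### 3.2 Certifying a point that is not an average

Definition 2.2 requires a distribution whose mean is exactly $x$. The next lemma permits an error in the mean.

**Lemma 3.1.** *(a) Let $Y=x+u+v$, where the random vectors $u,v$ satisfy $\mathbb Eu=0$, $\|u\|\le \bar u$ and $\mathbb E\|v\|^2\le\bar v^2$. Then*
$$s(x)\le\|\mathbb E\nabla F(Y)\|+2\lambda\bar u^2+4L\bar v.$$
*(b) If $\nabla^2F$ is $2\lambda$-Lipschitz, then $s(x)=\|\nabla F(x)\|$.*

*Proof.* (a) Since $s\le G$, assume $0<L\bar v<G$; the case $\bar v=0$ is immediate. Put $\pi=L\bar v/G$. Let $Y'$ equal $Y$ with probability $1-\pi$, and equal $x-\frac{1-\pi}{\pi}\mathbb Ev$ otherwise. Then $\mathbb EY'=x$, so
$$s(x)\le\|\mathbb E\nabla F(Y)\|+\pi G+2\lambda\bar u^2+2\lambda\bar v^2+\lambda\bar v^2/\pi.$$
Here $\pi G=\lambda\bar v^2/\pi=L\bar v$ and $\lambda\bar v^2\le L\bar v$.

(b) If $\mathbb EY=x$, Taylor's theorem gives $\|\mathbb E\nabla F(Y)-\nabla F(x)\|\le\lambda\mathbb E\|Y-x\|^2$. Thus $s(x)\ge\|\nabla F(x)\|$, and $Y=x$ gives equality. $\square$

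## 4 Two-discount FTRL

We begin with the intuition. The midpoint of a straight, evenly traversed path is the average of that path. By Lemma 3.1, straight motion is charged quadratically, while deviations from it are charged linearly. An optimizer can therefore move quickly and keep its iterates nearly stationary, provided that it moves almost straight.

Algorithm 1 gives these two tasks to two learners. A slow momentum $p_t$ makes progress, and a fast momentum $m_t$ suppresses rapid changes of direction. For $\epsilon\le\epsilon_0$, set
$$b=\frac{\epsilon^2}{M^2},\quad P=\frac{M^2}{\epsilon},\quad\gamma=\frac{\epsilon^{7/2}}{\lambda^{1/2}M^4},\quad N=\Big\lceil\frac{\Delta}{\gamma M^2}\Big\rceil,\quad n=\big\lceil(L\gamma)^{-1/2}\big\rceil.$$
The discount factors are $\alpha=1-1/n$ and $\beta=1-b$. Let $\mathrm{clip}_P$ denote projection onto the ball of radius $P$.

**Algorithm 1: Two-discount FTRL**

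1. Set $m_0=p_0=0$.
2. For $t=1,\dots,N$:
   - set $z_t=-\gamma\big(m_{t-1}+\mathrm{clip}_P(p_{t-1})\big)$;
   - set $x_t=x_{t-1}+\rho_tz_t$ and query $g_t$ at $x_t$;
   - set $m_t=\alpha(m_{t-1}+g_t)$ and $p_t=\beta(p_{t-1}+g_t)$.
3. Draw $\hat t$ uniformly from $\{\lceil N/2\rceil,\dots,N\}$. For $1\le j\le\hat t$, let $w_j=b\beta^{\hat t-j}/(1-\beta^{\hat t})$.
4. Return the EMA $y=\sum_jw_jx_j$ and the score $S=\big\|\sum_jw_jg_j\big\|+\lambda\sum_jw_j\|x_j-y\|^2$.

Each summand of $z_t$ is a discounted FTRL prediction with regularizer $\|z\|^2/(2\gamma)$. The first is unconstrained, and the second is restricted to the ball of radius $\gamma P$.

### 4.1 Trajectory cost of two-discount FTRL

For the analysis only, continue the recursion to time $2N$.

**Lemma 4.1.** *Under Assumption 2.1 and for $\epsilon\le\epsilon_0$,*
$$\max_{t\le2N}\mathbb E\|m_t\|^2\lesssim NM^2,\qquad\sum_{t\le2N}\mathbb E\|m_t\|^2\lesssim nNM^2,$$
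$$\sum_{t\le 2N}\mathbb E\|p_t\|\lesssim NP,\qquad\sum_{t\le2N}\mathbb E\|z_t\|^2\lesssim N\gamma^2P^2.$$

**Theorem 4.2.** *Under Assumption 2.1 and for $\epsilon\le\epsilon_0$, Algorithm 1 uses $N\lesssim M^2\Delta\lambda^{1/2}\epsilon^{-7/2}$ queries and satisfies*
$$\mathbb E\,s(y)\lesssim\epsilon,\qquad \sum_{t=1}^N\mathbb E\,s(x_t)^2\lesssim M^2\,\mathcal C\,\epsilon^{-7/4}.$$
*Call a run accepted if $S\le C_1\epsilon$, for a suitable universal $C_1$. A run is accepted with probability at least $1/2$, and $\mathbb E[s(y)^2\mid\text{accepted}]\lesssim\epsilon^2$.*

Thus a single run has output error $O(N^{-2/7})$ and iterate error $r_N=O(N^{-1/4})$. Both results are proved in Appendix A.1.

## 5 Last iterate convergence of nonconvex optimization

Section 5.1 shows that the trajectory cost in Theorem 4.2 cannot be improved when $\sigma\ge G$. Section 5.2 derives the optimal rates.

### 5.1 A lower bound for every method

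The hard oracle is informative with probability proportional to the squared gradient at the query. The hard function needs many informative replies. We construct the function first.

**Lemma 5.1.** *For all integers $k,K\ge1$, there is a $C^\infty$ function $f:\mathbb R^{3kK}\to\mathbb R$ and an ordered partition of its coordinates into $\Lambda=K(k+2)$ groups with the following properties. Here $\Pi_j$ projects onto the first $j$ groups.*

1. *$f(0)-\inf f\lesssim K$, and $\langle\nabla f(q),q\rangle\ge-CK$ for all $q$.*
2. *$\|\nabla f\|\lesssim k^4+\sqrt K$, $\ \|\nabla^2f\|\lesssim k^2$, and $\|\nabla^3f\|\lesssim1$.*
3. *$\nabla f(\Pi_jq)$ is supported on the first $j+1$ groups.*
4. *If the last group of $q$ has norm less than $1$, then $\|\nabla f(q)\|\ge1/2$.*

*Proof.* Write $q=(q_1,\dots,q_K)$ with $q_i\in\mathbb R^{3k}$. In each block, the first $k$ coordinates form one group, each middle coordinate forms its own group, and the last $k$ form one group.

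Let $e_{\rm in}$ and $e_{\rm out}$ be the unit vectors proportional to the indicators of the first and last $k$ coordinates of a block. Put $u_i=\langle e_{\rm in},q_i\rangle$, $v_i=\langle e_{\rm out},q_i\rangle$ and $v_0=1$.

Fix smooth, nonnegative, nondecreasing functions $\Psi,\Theta$ with compactly supported derivatives. Require $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $\Theta'=1$ on $[-2,2]$. Let $D$ take differences of adjacent coordinates within each block. With $\phi(w)=\sqrt{1+\|w\|^2}-1$ and $R=18k^2$, define $f=Q+H$, where
$$Q(q)=R^3\phi(Dq/R),\qquad H(q)=\sum_{i=1}^K\big[\Psi(-v_{i-1})\Theta(-u_i)-\Psi(v_{i-1})\Theta(u_i)\big].$$

*Properties 1 and 2.* We have $\|D\|\le2$, and the derivatives of $\phi$ of orders one to four have dimension-free bounds. The function $Q$ is convex and minimized at $0$. The summands of $H$ are bounded, have bounded derivatives, and depend on disjoint sets of orthonormal coordinates. Moreover,
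$$\nabla_{q_i}H=-A_ie_{\rm in}-B_ie_{\rm out},\qquad 0\le A_i,B_i\le C, \tag{2}$$
where $A_i=0$ for large $|u_i|$ and $B_i=0$ for large $|v_i|$. These facts give both properties.

*Property 3.* A coordinate of $\nabla Q$ vanishes if that coordinate and its neighbors vanish. Also, $A_i=0$ if $v_{i-1}=0$, and $B_i=0$ if $v_i=0$.

*Property 4.* Suppose that $|v_K|<1$ and $\|\nabla f(q)\|<1/2$. Each block of $\nabla Q$ is orthogonal to the constant vector. Projecting onto these constant vectors and using (2),
$$\|\nabla f\|^2\ge\tfrac13\sum_i(A_i+B_i)^2\ge\tfrac13\|\nabla H\|^2.$$
Hence $\|\nabla H\|<1$ and $\|\nabla Q\|<2$.

The matrix $D$ has full row rank, with least nonzero singular value $2\sin\frac{\pi}{6k}\ge\frac1{2k}$. Therefore
$$2>\|\nabla Q\|\ge\frac{R\|Dq\|}{2k\sqrt{1+\|Dq\|^2/R^2}}\ge6k\min\{\|Dq\|,R\},$$
so $\|Dq\|<1/(3k)$. Since $e_{\rm in}-e_{\rm out}$ is orthogonal to the constant vector, $|u_i-v_i|\le2\sqrt2\,k\|Dq\|<1$ for all $i$.

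Take the first $i$ with $|v_i|<1$. Then $|v_{i-1}|\ge1$ and $|u_i|<2$, so $A_i=1$. This contradicts $\|\nabla H\|<1$. $\square$

**Theorem 5.2.** *Let $\epsilon\le\epsilon_0$. If a randomized method satisfies $\mathbb E\,s(y)\le\epsilon$ on every instance, then on some instance*
$$W\gtrsim\sigma^2\,\mathcal C\,\epsilon^{-7/4}.$$
*This remains true when instances are restricted to $C^\infty$ objectives with $CL$-Lipschitz gradient and $2\lambda$-Lipschitz Hessian, for which $s=\|\nabla F\|$.*

*Proof.* **Step 1: random embedding.** Take $f$ from Lemma 5.1 and put $\nu=3kK$. Let $\Gamma=C(k^4+\sqrt K)\ge\max\{1,\sup\|\nabla f\|\}$. Let $U\in\mathbb R^{d\times\nu}$ have uniformly random orthonormal columns. For $\varrho=C'\Gamma K$ with $C'$ large, define
$$\omega(x)=(1+\|x\|^2/\varrho^2)^{-1/2},\qquad\psi(x)=\omega(x)x,\qquad q(x)=U^\top\psi(x),$$
$$\hat F(x)=f(q(x))+3\Gamma\varrho\,\phi(x/\varrho).$$
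Then $\|\psi\|\le\varrho$ and
$$\nabla\hat F=JU\nabla f(q)+3\Gamma\psi/\varrho,\qquad J=\omega(I-\psi\psi^\top/\varrho^2),\qquad\|J\|\le1.$$
Since $\psi(x)=\varrho\nabla\phi(x/\varrho)$, its second and third derivatives are $O(1/\varrho)$ and $O(1/\varrho^2)$. The chain rule gives
$$\hat F(0)-\inf\hat F\lesssim K,\quad\|\nabla\hat F\|\le4\Gamma,\quad\|\nabla^2\hat F\|\lesssim k^2,\quad\|\nabla^3\hat F\|\le C_2. \tag{3}$$

Call $x$ *unfinished* if the last group of $q(x)$ has norm less than $1$. We claim that every unfinished point satisfies
$$\|\nabla\hat F(x)\|\ge\tfrac23\|\nabla f(q(x))\|\ge\tfrac13. \tag{4}$$
The second inequality is property 4. If $\|x\|\ge\varrho$, the first follows from $\|\nabla\hat F\|\ge(3/\sqrt2-1)\Gamma\ge\Gamma$. Otherwise $\omega^2\ge1/2$, and $\nabla\hat F=\omega U\nabla f+\zeta\psi/\varrho$ for a scalar $\zeta\in[2\Gamma,4\Gamma]$. Properties 1 and 4 then give
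$$\|\nabla\hat F\|^2\ge\tfrac12\|\nabla f\|^2-C\Gamma K/\varrho\ge\tfrac49\|\nabla f\|^2.$$

**Step 2: scaling.** Put $h=6\epsilon$, $\delta=\sqrt{C_2h/(2\lambda)}$, $x_0=0$ and $F(x)=h\delta\hat F(x/\delta)$. Choose
$$K=\lfloor c\Delta\lambda^{1/2}\epsilon^{-3/2}\rfloor,\qquad k=\lfloor c(G/\epsilon)^{1/4}\rfloor.$$
By (3), $F$ has the stated smoothness. For small $c$, its gap is at most $\Delta$, and
$$\|\nabla F\|\le C\big(c^4G+c^{1/2}(\lambda\Delta^2\epsilon)^{1/4}\big)\le G.$$
For small $c_0$, both integers are positive, so $\Lambda\gtrsim\mathcal C\epsilon^{-7/4}$. From now on we work with $\hat F$ and the noise level $\hat\sigma=\sigma/h$.

**Step 3: the oracle.** For a vector $w$, put $\pi(w)=\min\{1,2\|w\|^2/\hat\sigma^2\}$. The random vector $\mathcal S(w)$ equals $w/\pi(w)$ with probability $\pi(w)$, in which case we say it *fires*, and equals zero otherwise. It has mean $w$ and variance at most $\hat\sigma^2/2$.

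For a small $\theta>0$, let $\ell(q)$ be the index of the last group containing a coordinate of magnitude above $\theta$, or $0$ if there is none. Split $\nabla f(q)$ into a main term and a remainder:
$$a(q)=\nabla f(\Pi_{\ell(q)}q),\qquad e(q)=\nabla f(q)-a(q),\qquad\|e(q)\|\le\iota:=Ck^2\theta\sqrt\nu.$$
Using two independent coins, the oracle returns
$$JU\big[\mathcal S(a(q))+\mathcal S(e(q))\big]+3\Gamma\psi/\varrho.$$
This reply is unbiased and has variance at most $\hat\sigma^2$.

Set $W_0=\hat\sigma^2\Lambda/200$ and $T_0=\lceil100W_0\rceil$. Choose $\theta$ so that
$$\iota\le\tfrac12,\qquad\theta\sqrt k<1,\qquad2T_0\iota^2/\hat\sigma^2\le\tfrac1{20}.$$
At an unfinished point, (4) gives $\|a(q)\|\le3\|\nabla\hat F(x)\|$. Hence
$$\Pr(\text{the main term fires at }x)\le18\|\nabla\hat F(x)\|^2/\hat\sigma^2. \tag{5}$$

**Step 4: each firing reveals at most one group.** Regard the output as query $\tau+1$, and pad the sequence with zeros afterwards. Consider an auxiliary run with the same coins. Let $Z_t$ count its main-term firings up to time $t$, capped at $\Lambda$. At time $t$, this run omits the remainder and uses $a(\Pi_{Z_{t-1}}q)$ as its main term.

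After time $t$, reveal the columns of $U$ in the first $Z_t$ groups. Whether the main term fires at time $t$ depends only on its coin, the query, and previously revealed columns. By property 3, the reply depends only on columns revealed by time $t$.

Condition on the method's randomness, the past coins and the revealed columns. The next query is then fixed, and each unrevealed column is uniform on a unit sphere in a space of dimension at least $d-\nu$. Its inner product with $\psi(x_t)$ has second moment at most $\varrho^2/(d-\nu)$.

Take $d\ge\nu+20T_0\nu\varrho^2/\theta^2$. By Markov's inequality and a union bound, with probability at least $19/20$ all unrevealed coordinates have magnitude at most $\theta$ at all times $t\le T_0$. With probability at least $19/20$, no remainder fires in the true run by time $T_0$. On both events, the two runs agree through time $T_0$ by induction. Thus, with probability at least $0.9$, the true run satisfies
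$$Z_{t-1}<\Lambda\ \Longrightarrow\ x_t\text{ is unfinished},\qquad t\le T_0. \tag{6}$$

**Step 5: counting.** Suppose that $\mathbb E\sum_{t\le\tau}\|\nabla\hat F(x_t)\|^2\le W_0$, where the expectation includes $U$.

By (5), the expected number of main-term firings at unfinished queries $t\le\tau$ is at most $0.09\Lambda$. By (4), the expected number of such queries is at most $9W_0\le0.09T_0$. So with probability at least $0.7$, (6) holds, the first count is below $\Lambda$, and the second is below $T_0$.

On this event, induction using (6) shows that every query $t\le\min\{\tau+1,T_0\}$ is unfinished. It follows that $\tau<T_0$, so the output is unfinished too. After scaling back, (4) and Lemma 3.1(b) give $\mathbb E\,s(y)\ge0.7h/3>\epsilon$, a contradiction.

Some $U$ therefore gives $W>h^2W_0=\sigma^2\Lambda/200$. $\square$

### 5.2 Optimal rates for the iterates

A method that knows its horizon can make its final query at an EMA. A last-iterate requirement therefore restricts general methods only when it is imposed at every horizon, as in part (c) below.

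**Theorem 5.3.** *Under Assumption 2.1, the following hold.*

*(a) Trade-off. Let $\epsilon\le\epsilon_0$. A $T$-query method with $\mathbb E\,s(y)\le\epsilon$ on all instances has, on some instance,*
$$r_T^2\gtrsim\frac{\sigma^2\mathcal C}{T\epsilon^{7/4}}.$$
*Conversely, if $T\ge N$, with $N$ as in Section 4, some $T$-query method has, on all instances,*
$$\mathbb E\,s(y)\lesssim\epsilon,\qquad r_T^2\lesssim\frac{M^2\mathcal C}{T\epsilon^{7/4}}+\epsilon^2.$$

*(b) Random iterate. For all $T$ sufficiently large in terms of $G,\sigma,\Delta,\lambda$,*
$$\Big(\frac{\sigma^2\mathcal C}{T}\Big)^{4/15}\lesssim\ \inf_{\rm methods}\ \sup_{\rm instances}r_T\ \lesssim\Big(\frac{M^2\mathcal C}{T}\Big)^{4/15}.$$

*(c) Last iterate. Let constants depend on $G,\sigma,\Delta,\lambda$. One method, which does not know $T$, satisfies*
$$\big(\mathbb E\,s(x_T)^2\big)^{1/2}=O(T^{-4/15})$$
*for every $T$ and every instance. No such method achieves $o(T^{-4/15})$ uniformly over instances. A method allowed to report a separate point at each time can achieve $O(T^{-2/7})$ in the same sense.*

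*Proof.* (a) The lower bound is Theorem 5.2. For the upper bound, repeat Algorithm 1 independently from $x_0$ until a run is accepted. Then query the accepted point until time $T$, truncating the whole procedure at $T$ queries. Return the output of the first run.

Run $i$ is started with probability at most $2^{1-i}$, independently of its own cost. By Theorem 4.2, the runs cost $O(M^2\mathcal C\epsilon^{-7/4})$ in total, and the remaining queries cost $O(T\epsilon^2)$.

(b) For the upper bound, take $\epsilon=(M^2\mathcal C/T)^{4/15}$ in (a). For the lower bound, suppose $r_T\le\epsilon\le\epsilon_0$ on all instances. A uniformly chosen iterate is then an output with expected error at most $\epsilon$. Part (a) gives $T\epsilon^{15/4}\gtrsim\sigma^2\mathcal C$.

(c) A uniform $o(T^{-4/15})$ bound would give $r_T=o(T^{-4/15})$ after squaring and averaging, contrary to (b).

For the upper bound, use stages $j=1,2,\dots$ with accuracy $\epsilon_j=2^{-j}\epsilon_0$. Let $N_j$ be the corresponding run length, and put $H_j=\max\{N_j,\lceil2^{15j/4}\rceil\}=\Theta(2^{15j/4})$. Start with $y_0=x_0$.

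A *trial* in stage $j$ first queries $y_{j-1}$ for an independent waiting time, uniform on $\{1,\dots,H_j\}$. It then runs Algorithm 1 from $x_0$ with accuracy $\epsilon_j$. The first accepted output becomes $y_j$ and ends the stage.

The number $n_j$ of trials in stage $j$ is geometric with success probability at least $1/2$, so $\mathbb En_j^2\le6$. As always in rejection sampling, each accepted point is independent of the numbers of trials. It is also independent of the waiting times, and $\mathbb E\,s(y_{j-1})^2=O(4^{-j})$.

Consider a stage-$j$ trial that starts after $t_0$ queries. It can contain time $T$ only if $t_0+2H_j\ge T$. Each step of its run falls at time $T$ with probability at most $1/H_j$, independently of the run. Given that the trial starts after $t_0$ queries, its contribution to $\mathbb E\,s(x_T)^2$ is therefore at most
$$\mathbf 1\{t_0+2H_j\ge T\}\cdot O\big(4^{-j}+\epsilon_j^{-7/4}/H_j\big)=\mathbf 1\{t_0+2H_j\ge T\}\cdot O(4^{-j}).$$
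Since $t_0+2H_j\le2\sum_{i\le j}n_iH_i$, the expected number of stage-$j$ trials with a nonzero indicator is at most
$$\mathbb E\Big[n_j\min\Big\{1,\frac2T\sum_{i\le j}n_iH_i\Big\}\Big]=O\big(\min\{1,H_j/T\}\big).$$
Summing over stages,
$$\mathbb E\,s(x_T)^2=O\Big(\sum_{j\ge1}4^{-j}\min\{1,2^{15j/4}/T\}\Big)=O(T^{-8/15}).$$

If a separate point may be reported, omit the waiting times and report $y_{j-1}$ throughout stage $j$. The same count, with $N_j=\Theta(2^{7j/2})$ in place of $H_j$, gives mean-square error $O(T^{-4/7})$. $\square$

Taking $\epsilon=\Theta(T^{-2/7})$ in (a) gives the third row of the table in Section 1. By Lemma 3.1(b) and the last sentence of Theorem 5.2, all of Theorem 5.3 also holds for $\|\nabla F\|$ on instances with $2\lambda$-Lipschitz Hessian.

## 6 Discussion

The last iterate need not have a fixed error, and removing that error requires no additional assumption on the objective. However, no learner in the LIC conversion can recover the rate of the averaged model at every horizon in mean square. Under bounded variance, an accurate output must be paid for by error along the trajectory. The results have three limitations.

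- **The first moment is not settled.** For $1\le p\le2$, we have $s^2\le G^{2-p}s^p$. The proof of Theorem 5.3(b) thus gives an $L^p$ lower bound of order $T^{-4/(7+4p)}$, which rules out $T^{-2/7}$ only for $p>7/4$. For $p=1$, Cauchy–Schwarz bounds the total error of one run by $O(\epsilon^{-21/8})$. The scheme in Theorem 5.3(a) then attains $O(T^{-8/29})$ for a random iterate.
- **The optimal last-iterate scheme is not Adam.** Algorithm 1 is an instance of the conversion. The schemes of Theorem 5.3 also restart and wait at earlier averages, and they use the problem constants. They show that the lower bound is sharp.
- **The lower bound is a worst-case result.** It uses high dimension and rare, large gradient estimates. The bounds match in $\epsilon$ and $T$ for every fixed $\sigma>0$, but they match in all parameters only when $\sigma\gtrsim G$.

## A Technical proofs

### A.1 Proofs for Section 4.1

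We have $(L\gamma)^{-1/2}=M^2G^{-1/4}\epsilon^{-7/4}$. Together with $\epsilon\le\epsilon_0$, the parameter choices give
$$n\ge2,\qquad n^{-2}\le b\le n^{-1},\qquad Nb\ge64,\qquad L\gamma\le4/n^2,$$
$$P^2=M^2/b,\qquad bP=\lambda\gamma^2P^2/b^2=\epsilon\le M/\sqrt n. \tag{7}$$

**Proof of Lemma 4.1.** Let $\Phi(p)=\max_{\|w\|\le P}\{\langle p,w\rangle-\|w\|^2/2\}$. This function is nonnegative and convex, vanishes at zero, and has the $1$-Lipschitz gradient $\mathrm{clip}_P$. Convexity gives $\Phi(p_j)\le\beta\Phi(p_{j-1}+g_j)$. Smoothness and $1/\beta\ge1+b$ then give
$$\langle g_j,\mathrm{clip}_P(p_{j-1})\rangle\ge(1+b)\Phi(p_j)-\Phi(p_{j-1})-\tfrac12\|g_j\|^2.$$
The same argument for $\|\cdot\|^2/2$ gives
$$\langle g_j,m_{j-1}\rangle\ge\tfrac12(1+1/n)\|m_j\|^2-\tfrac12\|m_{j-1}\|^2-\tfrac12\|g_j\|^2.$$
The left sides add to $-\langle g_j,z_j\rangle/\gamma$. Summing and applying (1), for every $t\le2N$,
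$$\mathbb E\Big[\frac{\|m_t\|^2}2+\frac1{2n}\sum_{j\le t}\|m_j\|^2+b\sum_{j\le t}\Phi(p_j)\Big]\le\frac\Delta\gamma+tM^2\le3NM^2.$$
This proves the two bounds on $m_t$. The bound on $p_t$ follows from $\Phi(p)\ge P\|p\|-P^2/2$. The bound on $z_t$ follows from $\|z_t\|^2\le2\gamma^2(\|m_{t-1}\|^2+P^2)$ and $nM^2\le P^2$. $\square$

**Proof of Theorem 4.2.**

*Step 1: the output.* Since $Nb\ge64$, we have $1-\beta^{\hat t}\ge1/2$. Hence $\|\sum_jw_jg_j\|\le4b\|p_{\hat t}\|$, whose expectation is $O(bP)=O(\epsilon)$.

The weighted variance about $y$ is at most the weighted second moment about $x_{\hat t}$. Also,
$$\mathbb E\|x_t-x_{t-i}\|^2\le2i\sum_{j=t-i+1}^t\mathbb E\|z_j\|^2.$$
Averaging over $\hat t$ gives
$$\lambda\,\mathbb E\sum_jw_j\|x_j-y\|^2\lesssim\frac{\lambda b}N\Big(\sum_{i\ge1}i^2\beta^i\Big)\sum_{j\le N}\mathbb E\|z_j\|^2\lesssim\frac{\lambda\gamma^2P^2}{b^2}=\epsilon.$$
Thus $\mathbb ES\lesssim\epsilon$.

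Let $\xi=\sum_jw_j(g_j-\nabla F(x_j))$. The index $\hat t$ is independent of the run, so orthogonality of martingale differences gives $\mathbb E\|\xi\|^2\le2b\sigma^2\le2\epsilon^2$. By Definition 2.2, $s(y)\le S+\|\xi\|$, and therefore $\mathbb E\,s(y)\lesssim\epsilon$.

For large $C_1$, Markov's inequality gives acceptance probability at least $1/2$. Consequently,
$$\mathbb E[s(y)^2\mid\text{accepted}]\le2C_1^2\epsilon^2+4\mathbb E\|\xi\|^2\lesssim\epsilon^2.$$

*Step 2: a window around each iterate.* For $t\le N$, put $t'=\max\{0,t-n-1\}$ and $I_t=\{t'+1,\dots,t'+2n+1\}$. This window contains $t$, lies within $\{1,\dots,2N\}$, and is centered at $t$ whenever $t'>0$. Define $E_t\ge0$ by
$$E_t^2=\|m_{t'}\|^2+\|m_{t'+2n+1}\|^2+\frac1n\sum_{j\in I_t}\|m_j\|^2+nM^2.$$
Each index lies in $O(n)$ windows. Each positive value of $t'$ occurs once, while $t'=0$ occurs $n+1$ times. The first two bounds of Lemma 4.1 therefore give
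$$\sum_{t\le N}\mathbb EE_t^2\lesssim nNM^2. \tag{8}$$

The fast recursion can be written as
$$g_j=m_j-m_{j-1}+\frac{m_j}{n-1}. \tag{9}$$
Summing (9) gives $\|\sum_{j\in I_t}g_j\|\lesssim E_t$. Using martingale orthogonality for the noise, and $E_t^2\ge n\sigma^2$, we obtain
$$\mathbb E\Big\|\frac1{2n+1}\sum_{j\in I_t}\nabla F(x_j)\Big\|^2\lesssim\frac{\mathbb EE_t^2}{n^2}. \tag{10}$$

*Step 3: the path is nearly straight.* For $i\in I_t$,
$$p_i=\beta^{i-t'}p_{t'}+\sum_{j=t'+1}^i\beta^{i-j+1}g_j.$$
Substitute (9) and sum by parts. Adjacent weights differ by at most $b\le1/n$, so the last sum has norm at most
$$\|m_i\|+\|m_{t'}\|+\Big(b+\frac1{n-1}\Big)\sum_{j\in I_t}\|m_j\|\lesssim\|m_i\|+E_t.$$
By (7), the discounting of $p_{t'}$ has a small effect:
$$\|\mathrm{clip}_P(\beta^{i-t'}p_{t'})-\mathrm{clip}_P(p_{t'})\|\le(2n+1)bP\lesssim\sqrt n\,M\le E_t.$$
Put $\bar z=-\gamma\,\mathrm{clip}_P(p_{t'})$. Since clipping is nonexpansive, $\|z_{i+1}-\bar z\|\lesssim\gamma(\|m_i\|+E_t)$ for $i\in I_t\cup\{t'\}$. Hence
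$$\sum_{j\in I_t}\|z_j-\bar z\|\lesssim\gamma nE_t. \tag{11}$$

*Step 4: the certificate.* Let $i$ be uniform on $I_t$, independently of the run. Write
$$x_i=x_t+u+v,\qquad u=(i-t)\bar z.$$
If $t'>0$, the window is centered at $t$. If $t'=0$, then $\bar z=0$. In both cases $u$ has mean zero given the run, and $\|u\|\le n\gamma P$.

Up to sign, $v$ is the sum of $(z_j-\bar z)+(\rho_j-1)z_j$ over $\min\{i,t\}<j\le\max\{i,t\}$. The terms $(\rho_j-1)z_j$ are martingale differences. With (11), this gives
$$\mathbb E\|v\|^2\lesssim\gamma^2n^2\,\mathbb EE_t^2+\sum_{j\in I_t}\mathbb E\|z_j\|^2.$$
By (7), $\lambda(n\gamma P)^2=\epsilon(nb)^2\le M/\sqrt n$. Apply Lemma 3.1(a) conditionally on the run, square, and use (10):
$$\mathbb E\,s(x_t)^2\lesssim\Big(\frac1{n^2}+L^2\gamma^2n^2\Big)\mathbb EE_t^2+\frac{M^2}n+L^2\sum_{j\in I_t}\mathbb E\|z_j\|^2.$$
Sum over $t$ using (8) and Lemma 4.1. Since $L\gamma\le4/n^2$ and $P^2\le n^2M^2$,
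$$\sum_{t=1}^N\mathbb E\,s(x_t)^2\lesssim\frac{NM^2}n+nNL^2\gamma^2P^2\lesssim\frac{NM^2}{n}\lesssim M^2\,\mathcal C\,\epsilon^{-7/4}.\qquad\square$$
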